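# A Short Convergence Proof and a Sharper Bound for a Long-Step Infeasible Interior-Point LP Algorithm Based on Iterative Linear Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monteiro and O'Neal proved that a long-step infeasible interior-point algorithm for a linear program in $n$ variables, with search directions computed by a preconditioned iterative solver, reaches relative accuracy $\epsilon$ in $\mathcal O(n^2\log\epsilon^{-1})$ outer iterations. They assume a constraint matrix of full row rank, fixed algorithmic parameters, and a well-centered starting point that dominates an optimal solution. We give a short, self-contained proof of their theorem. It replaces the customary estimate of the scaled search direction by the observation that a certain linear function of the iterate cannot become negative. For the same algorithm under the same assumptions, the argument also gives the sharper bound $\mathcal O(n\log\epsilon^{-1})$ for $\epsilon\le 1/2$. We recover their bounds on the inner iterations as well, under their additional condition on the dual starting point.

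**Keywords:** Linear programming, infeasible interior-point methods, inexact search directions, polynomial bound, amortized analysis, preconditioning.

**AMS subject classification:** 65F35, 90C05, 90C35, 90C51.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We study the linear programming (LP) problem

$$\min\{c^Tx : Ax=b,\ x\ge0\} \tag{1}$$

together with its dual

$$\max\{b^Ty : A^Ty+s=c,\ s\ge0\}. \tag{2}$$

The long-step infeasible interior-point (IP) method for this pair goes back to Kojima, Megiddo and Mizuno [5] and Zhang [18]. Monteiro and O'Neal [11] designed a version, Algorithm IIP-IS, in which every *outer* iteration solves the normal equation approximately through the *inner* iterations of a linear solver. Their main theorem [11, Theorem 2.6] bounds the number of outer iterations by $\mathcal O(n^2\log\epsilon^{-1})$, provided that the parameters are fixed and the starting point dominates an optimal solution $(\bar x,\bar s,\bar y)$. Extensions and related inexact methods appear in [1, 2, 4, 6].

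The proofs of this bound known to us, for exact or inexact directions, have three stages; see [11, Lemmas 3.1–3.7] and [16, Chapter 6]. They bound the size of the iterate, deduce a norm bound for the scaled primal and dual directions, and convert this into a step length of order $n^{-2}$. The middle stage is the most laborious, and it is still used in recent work such as [4, Lemma 4.5].

Our proof dispenses with that stage. We follow the linear function $\lambda=\bar x^Ts+\bar s^Tx$ along the search direction. A step can be short only if the second-order term $\Delta x\circ\Delta s$ is large, and a scalar inequality shows that $\lambda$ then falls steeply. But $\lambda$ is at most $2x^Ts$ at each iterate and cannot become negative. Used within one iteration, this observation proves the theorem of [11]. Used across iterations, it improves the bound to $\mathcal O(n\log\epsilon^{-1})$ for $\epsilon\le1/2$. Both conclusions come from three short lemmas, which involve no scaling matrices and no case analysis of the line search.

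The improved bound has the same order as the classical one for the feasible long-step method [16, Chapter 5]. Bounds linear in $n$ are known for other infeasible methods, such as those of Mizuno [8] and Roos [15], and self-dual embedding gives a bound of order $\sqrt n$ [17]. We are not aware of an earlier linear bound for Algorithm IIP-IS or its exact counterpart.

Several ingredients are borrowed. Lemma 3.1 is a compact form of the classical bound on the iterates [8, 11, 16, 18]; see also [15]. The estimate of the positive entries of $\Delta x\circ\Delta s$ in Lemma 3.3 is familiar from Mizuno, Todd and Ye [10]. The function $\lambda$ is a standard tool in the study of limit points [3]. What we believe to be new is the use of its decrease to pay for short steps. Unlike the logarithmic potentials of [9], our potential is used only in the analysis.

Section 2 describes the algorithm and states the results. Section 3 contains the proofs, and Section 4 closes with some remarks.

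### 1.1 Terminology and Notation

We write $e$ for the vector of ones and $x\circ s$ for the componentwise product. Inequalities, absolute values and square roots of vectors are also componentwise. The matrices $X$, $S$ and $D$ are diagonal, with diagonals $x$, $s$ and $d$. A subscript $\mathcal B$ selects the entries or columns indexed by $\mathcal B$. The Euclidean norm and its operator norm are denoted by $\|\cdot\|$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$, $\|\cdot\|_F$ are the $\ell_1$, maximum and Frobenius norms. The spectral condition number of a positive definite matrix $W$ is $\kappa(W)$.

## 2 Main Results

Section 2.1 fixes the setting. Sections 2.2 and 2.3 concern the inner iterations. Section 2.4 presents the algorithm and the main theorem, and Section 2.5 specializes the bounds to networks.

### 2.1 Preliminaries and Motivation

For $w=(x,s,y)$, define

$$\mu=\mu(w):=x^Ts/n,\qquad r(w)=(r_p,r_d):=(Ax-b,\ A^Ty+s-c).$$

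The point $w$ is optimal for (1) and (2) exactly when $r(w)=0$, $(x,s)\ge0$ and $x\circ s=0$. Fix a starting point $w^0$ with $(x^0,s^0)>0$, and let $\mu_0:=\mu(w^0)$ and $r^0:=r(w^0)$. The following hypotheses of [11, Theorem 2.6] are in force throughout.

**Assumption 1** *The rows of $A$ are linearly independent.*

**Assumption 2** *There is an optimal point $\bar w=(\bar x,\bar s,\bar y)$ with $(\bar x,\bar s)\le(x^0,s^0)$.*

For a given $\gamma\in(0,1)$, the iterates are kept in the wide neighborhood

$$\mathcal N(\gamma):=\left\{w:\ (x,s)>0,\quad x\circ s\ge(1-\gamma)\mu e,\quad \|r(w)\|\le\frac{\mu}{\mu_0}\|r^0\|\right\}. \tag{3}$$

We call $w$ *admissible* if $w\in\mathcal N(\gamma)$ and $r(w)$ lies on the segment from $0$ to $r^0$. For such a point,

$$r(w)=\eta r^0\quad\text{for some }\ 0\le\eta\le\min\{1,\mu/\mu_0\}. \tag{4}$$

This follows from (3) when $r^0\neq0$, and we may take $\eta=0$ when $r^0=0$.

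### 2.2 Preconditioner

Given $(x,s)>0$, let $d_i:=\sqrt{x_i/s_i}$. Scan the columns of $A$ in order of nonincreasing $d_i$, keeping each one that is independent of those already kept. Let $\mathcal B$ be the resulting index set, and put $B:=A_{\mathcal B}$. The *maximum weight basis* preconditioner of Resende and Veiga [14] and Oliveira and Sørensen [13] is $T:=\mathrm{Diag}(d_{\mathcal B})^{-1}B^{-1}$.

For a centering parameter $\sigma\in(0,1)$, the preconditioned normal equation is

$$Wz=q,\qquad W:=TAD^2A^TT^T,\qquad q:=T(b-\sigma\mu AS^{-1}e-AD^2r_d). \tag{5}$$

Let $\varphi_A$ be the largest value of $\|B^{-1}A\|_F$ over all bases $B$ of $A$. The next result is due to Monteiro, O'Neal and Tsuchiya [12]. We include its short proof in Section 3.1.

**Proposition 2.1** *For every $d>0$, we have $\|TAD\|\le\varphi_A$ and $\kappa(W)\le\varphi_A^2$.*

### 2.3 Iteration Complexity for the Iterative Solver

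As in [11], the solver starts from $z^0=0$ and is assumed to satisfy

$$\|Wz^j-q\|\le\xi\,(1-1/\tau)^j\,\|q\|,\qquad j=0,1,\dots, \tag{6}$$

where $\xi,\tau\ge1$ depend on $\kappa=\kappa(W)$. The textbook convergence estimates [7] give (6) with $(\xi,\tau)=(\sqrt\kappa,(\kappa+1)/2)$ for steepest descent (SD), and with $(\xi,\tau)=(2\sqrt\kappa,(\sqrt\kappa+1)/2)$ for conjugate gradients (CG).

The following theorem corresponds to [11, Lemma 2.3 and Theorem 2.4]. It is proved in Section 3.1.

**Theorem 2.2** *Suppose that $s^0\ge|c-A^Ty^0|$ and that $w$ is admissible. Then $\|q\|\le5n\varphi_A\sqrt{\mu/(1-\gamma)}$. Consequently, for any $\rho>0$, a solver satisfying (6) has $\|Wz^j-q\|\le\rho\sqrt\mu$ whenever*

$$j\ge\tau\log\frac{5\,\xi\, n\varphi_A}{\rho\sqrt{1-\gamma}}.$$

### 2.4 The Iterative IP Algorithm

The algorithm of [11] accepts any $z$ whose residual $g:=Wz-q$ satisfies

$$\|g\|\le\frac{\gamma\sigma}{4\sqrt n}\sqrt\mu. \tag{7}$$

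It defines $v\in\mathbb R^n$ by $v_{\mathcal B}:=(x_{\mathcal B}\circ s_{\mathcal B})^{1/2}\circ g$ and $v_i:=0$ for $i\notin\mathcal B$. The direction $\Delta w=(\Delta x,\Delta s,\Delta y)$ is then

$$\Delta y:=T^Tz,\qquad \Delta s:=-r_d-A^T\Delta y,\qquad \Delta x:=-x+S^{-1}(\sigma\mu e-v)-D^2\Delta s. \tag{8}$$

Since $TAS^{-1}v=g$, substitution gives $T(A\Delta x+r_p)=Wz-q-g=0$. Since $x_is_i\le n\mu$, we also have $\|v\|_\infty\le\sqrt{n\mu}\,\|g\|\le\gamma\sigma\mu/4$. Thus, with $t:=\sigma\mu e-v$,

$$r(w+\Delta w)=0,\qquad s\circ\Delta x+x\circ\Delta s=t-x\circ s,\qquad \|t-\sigma\mu e\|_\infty\le\frac{\gamma\sigma\mu}{4}. \tag{9}$$

The analysis of the outer iterations uses no other property of the direction. We write $w(\alpha)=(x(\alpha),s(\alpha),y(\alpha)):=w+\alpha\Delta w$ and $\mu(\alpha):=\mu(w(\alpha))$.

**Algorithm IIP-IS**

1. **Start:** Take $\epsilon,\gamma\in(0,1)$, $0<\underline\sigma<\overline\sigma<4/5$ and $w^0\in\mathcal N(\gamma)$. Put $k=0$.
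2. **While** $\mu_k:=\mu(w^k)>\epsilon\mu_0$ **do**

   (a) Put $w:=w^k$ and pick $\sigma\in[\underline\sigma,\overline\sigma]$.

   (b) Form $T$, find $z$ satisfying (7), and obtain $\Delta w$ from (8).

   (c) Find the largest $\tilde\alpha\in[0,1]$ such that $w(\alpha)\in\mathcal N(\gamma)$ for all $\alpha\in[0,\tilde\alpha]$.

   (d) Find a minimizer $\bar\alpha$ of $\mu(\alpha)$ on $[0,\tilde\alpha]$.

   (e) Put $w^{k+1}:=w(\bar\alpha)$ and increase $k$ by one.

We have written the stopping test in relative form to match the theorem; this does not affect the iterates. If the supremum in step (c) is not attained, then some product $x_is_i$ vanishes at the limiting point, and (3) forces $\mu=0$ and $r=0$ there. The algorithm then ends at that optimal point, for which the bounds below are trivial, so we disregard this event.

Because $r$ is affine, (9) gives $r(w(\alpha))=(1-\alpha)r(w)$. Hence every iterate is admissible.

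We now state the main theorem, which is proved in Section 3.2. Put

$$\delta:=1-\tfrac54\overline\sigma,\qquad \beta:=\gamma(1-\gamma)^3\underline\sigma\,\delta^2/128.$$

**Theorem 2.3** *Under Assumptions 1 and 2, every iterate of Algorithm IIP-IS satisfies*

*(a) $\mu_k\le(1-\beta/n^2)^k\mu_0$;*

*(b) $\mu_k\le\frac32(1-\beta/n)^k\mu_0$.*

*In particular, suppose that*

$$\max\{\gamma^{-1},(1-\gamma)^{-1},\underline\sigma^{-1},\delta^{-1}\}=\mathcal O(1). \tag{10}$$

*Then the algorithm reaches $\mu_k\le\epsilon\mu_0$ and $\|r(w^k)\|\le\epsilon\|r^0\|$ within $\mathcal O(n^2\log\epsilon^{-1})$ iterations (rounded up) for every $\epsilon\in(0,1)$, and within $\mathcal O(n\log\epsilon^{-1})$ iterations for every $\epsilon\in(0,1/2]$.*

The first iteration bound is Theorem 2.6 of [11]. Applying Proposition 2.1 and Theorem 2.2 with $\rho=\gamma\sigma/(4\sqrt n)$ also recovers their Corollary 2.5.

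**Corollary 2.4** *If (10) holds and $s^0\ge|c-A^Ty^0|$, then each outer iteration needs $\mathcal O(\varphi_A^2\log(2n\varphi_A))$ iterations of SD, or $\mathcal O(\varphi_A\log(2n\varphi_A))$ iterations of CG.*

### 2.5 Application to Network Flows

For a minimum cost flow problem in the form (1), the matrix $A$ is totally unimodular. All entries of $B^{-1}A$ then lie in $\{0,\pm1\}$, so $\varphi_A\le\sqrt{mn}$, as noted in [11]. Under the hypotheses of Corollary 2.4 and for $\epsilon\le1/2$, the entire run therefore takes $\mathcal O(m^{1/2}n^{3/2}\log(2n)\log\epsilon^{-1})$ CG iterations. This is smaller by a factor of $n$ than the total that follows from [11].

## 3 Technical Results

Section 3.1 bounds the iterates and treats the inner iterations. Section 3.2 proves Theorem 2.3, and needs only (11) and Lemma 3.1 from Section 3.1.

### 3.1 Results for the Iterates and the Iterative Solver

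If $r(w)=r(w')$, then $x-x'$ is in the null space of $A$ and $s-s'$ is in the range of $A^T$. These spaces are orthogonal, so

$$r(w)=r(w')\quad\Longrightarrow\quad x'^Ts+s'^Tx=x^Ts+x'^Ts'. \tag{11}$$

**Lemma 3.1** *Let $w$ be admissible, let $\eta$ be as in (4), and put $\hat w:=\eta w^0+(1-\eta)\bar w$. Then $(\hat x,\hat s)\ge(\bar x,\bar s)$ and $\hat x^Ts+\hat s^Tx\le2n\mu$.*

**Proof:** Assumption 2 gives $(\bar x,\bar s)\le(\hat x,\hat s)\le(x^0,s^0)$. For each $i$, one of $\bar x_i,\bar s_i$ is zero, so $\hat x_i=\eta x_i^0$ or $\hat s_i=\eta s_i^0$. Hence $\hat x_i\hat s_i\le\eta x_i^0s_i^0$, and $\hat x^T\hat s\le\eta n\mu_0\le n\mu$. Since $r(\hat w)=\eta r^0=r(w)$, the result follows from (11). ∎

**Proof of Proposition 2.1:** Index the rows of $C:=TAD$ by $\mathcal B$, so that $C_{ij}=(B^{-1}A)_{ij}\,d_j/d_i$. By the choice of $\mathcal B$, column $j$ of $A$ is a combination of basic columns $i$ with $d_i\ge d_j$. Thus $|C_{ij}|\le|(B^{-1}A)_{ij}|$ for all $i,j$, and $\|C\|\le\|C\|_F\le\varphi_A$. Moreover, $C_{\mathcal B}$ is the identity, so the eigenvalues of $W=CC^T$ lie in $[1,\varphi_A^2]$. ∎

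**Proof of Theorem 2.2:** Substituting $b=A\bar x$ in (5) gives

$$q=TAD\,(XS)^{-1/2}\,(s\circ\bar x-\sigma\mu e-x\circ r_d).$$

The hypothesis on $s^0$ and (4) imply $|r_d|\le2\eta s^0\le2\hat s$. By Lemma 3.1, the last factor therefore has $\ell_1$ norm at most $\hat x^Ts+n\mu+2\hat s^Tx\le5n\mu$. The bound on $\|q\|$ now follows from Proposition 2.1 and $x\circ s\ge(1-\gamma)\mu e$. The second claim follows from (6), because $(1-1/\tau)^j\le\exp(-j/\tau)$. ∎

### 3.2 Convergence Results for Algorithm IIP-IS

Fix an iteration, with current point $w$, and put

$$p:=\Delta x\circ\Delta s,\qquad \omega:=1+\frac{\|p\|_1}{\mu},\qquad \theta:=\frac{\gamma\underline\sigma\delta}{4},\qquad \nu:=\frac{2n}{1-\gamma}.$$

The numbers $\theta$ and $\nu$ are the same in all iterations. By (9), we have $0<t\le(1-\delta)\mu e$ and

$$x(\alpha)\circ s(\alpha)=(1-\alpha)\,x\circ s+\alpha\,(t+\alpha p). \tag{12}$$

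We first show that a step can be short only when $\omega$ is large.

**Lemma 3.2** *We have $\bar\alpha\ge\theta/\omega$ and $\mu(\bar\alpha)\le(1-\delta\bar\alpha/2)\mu$.*

**Proof:** Let $0\le\alpha\le\theta/\omega$, so that $\alpha<1$ and $\alpha\|p\|_\infty\le\theta\mu$. By (9), the entries of $t+\alpha p$ lie between $(1-\gamma/2)\sigma\mu$ and $(1+\gamma/2)\sigma\mu$. They are therefore positive and at least $1-\gamma$ times their mean. The entries of $x\circ s$ have these two properties as well, and hence so do those of the convex combination (12).

By continuity, $(x(\alpha),s(\alpha))>0$. Also, (12) gives $\mu(\alpha)\ge(1-\alpha)\mu$, while $r(w(\alpha))=(1-\alpha)r(w)$. Thus $w(\alpha)\in\mathcal N(\gamma)$.

Averaging the entries of (12) and differentiating, we get

$$\mu'(\alpha)\le-\delta\mu+2\alpha\|p\|_\infty<0$$

on the same interval. This proves $\bar\alpha\ge\theta/\omega$.

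Finally, $\mu'(\bar\alpha)\le0$, because $\bar\alpha>0$ minimizes $\mu(\cdot)$ on $[0,\bar\alpha]$. Since $\mu(\cdot)$ is quadratic,

$$\mu(\bar\alpha)-\mu=\tfrac12\bar\alpha\,\bigl(\mu'(0)+\mu'(\bar\alpha)\bigr)\le-\tfrac12\bar\alpha\delta\mu. \qquad ∎$$

Now consider the linear function

$$\lambda(w):=\bar x^Ts+\bar s^Tx.$$

It is nonnegative whenever $(x,s)\ge0$. By Lemma 3.1, every iterate satisfies

$$0\le\lambda(w)\le2n\mu\le\nu\mu. \tag{13}$$

The key point is that a large $\omega$ drives $\lambda$ down.

**Lemma 3.3** *For $\alpha\in[0,1]$, we have $\lambda(w(\alpha))\le(1-\alpha)\lambda(w)+\alpha(\nu-\omega)\mu$.*

**Proof:** By linearity, it suffices to take $\alpha=1$. Both $w(1)$ and $\bar w$ have zero residual, and $\bar x^T\bar s=0$. So (11), which requires no sign conditions, and (12) give

$$\lambda(w(1))=x(1)^Ts(1)=\sum_i(t_i+p_i).$$

The numbers $s_i\Delta x_i$ and $x_i\Delta s_i$ have sum $t_i-x_is_i$ and product $x_is_ip_i$. Hence $4x_is_ip_i\le(t_i-x_is_i)^2$. As $p_i+|p_i|=2\max\{p_i,0\}$, it follows that

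$$t_i+p_i+|p_i|\ \le\ t_i+\frac{(t_i-x_is_i)^2}{2x_is_i}\ =\ \frac{t_i^2}{2x_is_i}+\frac{x_is_i}{2}\ \le\ \frac{\mu}{2(1-\gamma)}+\frac{x_is_i}{2}.$$

Summing over $i$ gives $\lambda(w(1))+\|p\|_1\le\nu\mu/2\le(\nu-1)\mu$, which is the claim. ∎

Each part of the main theorem now follows in a few lines, independently of the other.

**Proof of Theorem 2.3:** (a) Let $\alpha:=\frac12\sqrt{(1-\gamma)/\omega}\le\frac12$. For step lengths in $[0,\alpha]$, every entry of (12) is at least $\frac12(1-\gamma)\mu-\alpha^2\omega\mu>0$. Hence $(x(\alpha),s(\alpha))>0$, and Lemma 3.3 with (13) gives

$$0\le\lambda(w(\alpha))\le(\nu-\alpha\omega)\mu.$$

Thus $\alpha\omega\le\nu$, that is, $\omega\le16n^2/(1-\gamma)^3$. By Lemma 3.2,

$$\mu_{k+1}\le\Bigl(1-\frac{\delta\theta}{2\omega}\Bigr)\mu_k\le\Bigl(1-\frac{\beta}{n^2}\Bigr)\mu_k.$$

(b) Let $\psi_k:=\lambda(w^k)+(2\nu/\delta)\mu_k$. By (13),

$$(2\nu/\delta)\mu_k\le\psi_k\le(3\nu/\delta)\mu_k. \tag{14}$$

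Lemmas 3.2 and 3.3, together with $\lambda(w^k)\ge0$, give

$$\psi_{k+1}-\psi_k\ \le\ \bar\alpha(\nu-\omega)\mu_k-\bar\alpha\nu\mu_k\ =\ -\bar\alpha\omega\mu_k\ \le\ -\theta\mu_k\ \le\ -\frac{\theta\delta}{3\nu}\psi_k\ \le\ -\frac\beta n\psi_k.$$

Hence $\psi_k\le(1-\beta/n)^k\psi_0$, and (b) follows from (14).

By (a) and (b), we have $\mu_k\le\epsilon\mu_0$ as soon as

$$k\ge\beta^{-1}\min\Bigl\{n^2\log\frac1\epsilon,\ n\log\frac{3}{2\epsilon}\Bigr\}.$$

The bound on the residual then follows from (3), and $\beta^{-1}=\mathcal O(1)$ under (10). ∎

## 4 Concluding Remarks

The proof of Theorem 2.3 sees the linear solver only through (9). It therefore applies to any preconditioner and correction vector that deliver (9). With the same parameter ranges, it also covers the exact Newton direction, for which $t=\sigma\mu e$.

Part (b) of the theorem is an amortized statement. We do not show that every step has length of order $1/n$, only that every step reduces $\psi_k$ by a fraction of that order. The function $\lambda$ involves the unknown optimal point $\bar w$, but the algorithm never has to evaluate it.

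The inner iteration bounds still depend on $\varphi_A$, so the total work is not shown to be polynomial for a general matrix $A$. It would be interesting to know whether the function $\lambda$ also shortens the analysis of infeasible methods for quadratic and semidefinite programming.
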